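# Persistence First: The Order of Lexicographic Parity Objectives and the Memory of Their Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free reinforcement learning for lexicographic ω-regular objectives relies on a *tracker*, a finite-state machine that reads the labels of a run and pays scalar rewards. We ask how the order of the objectives affects the size of this machine. For lists of parity objectives over independent colours, we determine the minimal size up to a polynomial factor. Trackers may be randomised and may be tuned to any finite set of Markov decision processes. Their state is visible to the agent, and every reward-optimal strategy must be lexicographically optimal. When $d$ co-Büchi objectives are ranked above one Büchi objective, $2d+2$ states suffice. When the Büchi objective is ranked first, $\binom{d}{\lfloor d/2\rfloor}$ states are necessary, whatever rewards and discount factors are used. For co-Büchi objectives alone the minimal size is linear. It becomes exponential if we forbid randomisation or replace the priorities by equal weights.

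## 1 Introduction

Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak [7] showed that a ranked list of ω-regular objectives can be handed to an ordinary reinforcement learner. They compose one good-for-MDPs (GFM) Büchi automaton per objective with a device that records accepting transitions until the agent cashes them in. They call this device the tracker. We use the word for everything that stands between the labels and the rewards, automata included. Its size multiplies the size of the learner's table.

In their construction, the ranking enters only through the weights, so reordering the objectives leaves the state space unchanged. This paper shows that the *smallest* tracker behaves very differently.

Consider a robot in a building with twenty hazards, ranked by severity. For each hazard it has a *persistence* objective, $\mathsf{FG}\,\neg\mathit{hazard}_i$. It also has a *recurrence* objective, $\mathsf{GF}\,\mathit{charge}$. If charging has the lowest priority, a tracker with 42 states serves every finite environment, once its numerical parameters are set suitably. If charging has the highest priority, there is a finite family of four-state environments that no tracker with fewer than 184,756 states can serve.

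The general rule for parity objectives is the following (Theorem 1). The persistence objectives at the head of the list together cost only a linear factor. Below the first objective of any other kind, every objective multiplies the size by the number of essentially different guesses for its largest recurring colour. This is tight up to a polynomial factor.

**Our Approach.** A product of Büchi automata remembers which persistence objectives the agent has promised to satisfy. For the head of the list, our tracker instead tests one random objective at a time. The agent can see which test is running and could cheat on the other objectives. To deter this, a violation of objective $j$ occasionally cancels a payment for $j$. The deterrent is weak, but cheating on $j$ only helps with objectives ranked below $j$, and these can be made worth far less.

For the lower bound, we observe that an agent with an important recurrence objective is impatient for the next good event. It must be discouraged from taking shortcuts that violate less important objectives. We show that the cost of waiting can be converted into a bound on the price of a shortcut, and that a small tracker always underprices some shortcut.

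**Related Work.** The closest work is [7], together with its journal version [9]. Its construction has exponential size already for persistence objectives. We use its rule for turning priorities into steep weights. Machines that produce rewards from labels are known as reward machines [13]. Alur et al. [1] and Le et al. [11] study the existence of optimality-preserving translations for a single objective. Kazemi et al. [10] use probabilistic and nondeterministic reward machines to rank one ω-regular objective above a mean payoff. We borrow from their work the device of letting the agent revise a guess for a penalty.

When the model is known, Chatterjee et al. [3] solve lexicographic Streett objectives on MDPs in polynomial time. The effect of order that we find is therefore a property of translations to rewards.

Replacing memory by challenges is an established idea. Probabilistic Büchi automata can be exponentially smaller than nondeterministic ones [2]. Alternating GFM automata [8] let an adversary challenge one Streett pair at a time. Learning then takes place in a game, and the controller needs additional memory. Our reduction produces an MDP, and its optimal strategies are themselves the controllers.

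The part of our tracker that polls Büchi conditions is a randomised form of the usual degeneralisation counter, and we claim no novelty for it. To our knowledge, the linear treatment of persistence objectives, the lower bounds for randomised trackers, and the dependence on order are new.

## 2 Preliminaries

**Markov Decision Processes.** An MDP $\mathcal M$ over an alphabet $\Sigma$ has finitely many states and actions, and an initial state $s_0$. Taking action $\alpha$ in state $s$ produces a letter $a$ and a successor $s'$ with probability $T(s,\alpha)(a,s')$. (Storing the last letter in the state gives the labelled MDPs of [7].) Strategies may use history and randomisation.

A finite-memory strategy induces a finite Markov chain. Almost surely, this chain enters a bottom strongly connected component (BSCC) and takes all transitions of that component infinitely often.

**Lexicographic Parity Objectives.** A *parity list* $\Phi=(\varphi_1,\dots,\varphi_k)$ is given by intervals of colours $I_i=\{\ell_i,\dots,h_i\}$, where $\ell_i\in\{0,1\}$ and $h_i>\ell_i$. Its alphabet is $\Sigma=I_1\times\dots\times I_k$. A word satisfies $\varphi_i$ if the largest colour that occurs infinitely often in coordinate $i$ is even.

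The interval $\{0,1\}$ gives a persistence (co-Büchi) objective, and $\{1,2\}$ gives a recurrence (Büchi) objective. Every interval other than $\{0,1\}$ contains both 1 and 2.

Let $p^*(s)\in[0,1]^k$ be the lexicographically largest vector of satisfaction probabilities from $s$. For ω-regular objectives on finite MDPs, this maximum exists and is attained by a finite-memory strategy [3,4]. A strategy is *lexicographically optimal* if it attains $p^*(s_0)$.

Parity objectives ignore finite prefixes. Hence $p^*$ is constant on the MDP states of any BSCC, and every action $\alpha$ available in $s$ satisfies

$$p^*(s)\ \ge_{\rm lex}\ \sum_{a,s'}T(s,\alpha)(a,s')\,p^*(s').\tag{1}$$

We call $\alpha$ *conserving* in $s$ if equality holds.

**Trackers.** A tracker has a finite set of states $Q$, an initial state $q_0$, and a finite set of *options*. For every state $q$, letter $a$, and option $o$, it specifies

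- a distribution $\delta(q,a,o)$ over $Q$,
- a reward $r(q,a,o)\in\mathbb R$, and
- a discount factor $\gamma(q,a,o)\in(0,1)$, which multiplies all later rewards.

It is *coin-free* if every $\delta(q,a,o)$ is a point distribution.

In state $(s,q)$ of the product with $\mathcal M$, the agent picks an action, observes $(a,s')$, and picks an option. The largest expected return over all strategies is the solution of

$$V(s,q)=\max_\alpha\sum_{a,s'}T(s,\alpha)(a,s')\,\max_o\Big[r(q,a,o)+\gamma(q,a,o)\sum_{q'}\delta(q,a,o)(q')\,V(s',q')\Big].$$

A strategy is *positional* if its action is a function of $(s,q)$ and its option is a function of $(q,a,s')$. It is *reward-optimal* if it is positional and attains $V$ from every state. Every choice of maximisers in the equation gives such a strategy [12].

A strategy on the product controls $\mathcal M$ by running the tracker as its memory. The tracker is *faithful* on $\mathcal M$ if every reward-optimal strategy is lexicographically optimal.

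The construction of [7] is a coin-free tracker. Its options resolve nondeterminism and decide when to cash in, and its stopping gadget, which comes from [5], amounts to an additional discount $\zeta$ on accepting transitions.

The *gain* of a finite-memory strategy is its expected long-run average reward. For a constant discount factor $\gamma$, the return multiplied by $1-\gamma$ tends to the gain as $\gamma\to1$ [12]. Reward-optimal strategies are thus gain-optimal when $\gamma$ is close to 1, so our lower bounds also apply to average-reward trackers.

## 3 From Parity Lists to Rewards by Spot Checks

### 3.1 The Size of a Tracker

As in [7], hyperparameters may have to be adjusted to the environment. We allow the entire tracker to be adjusted, which only strengthens the lower bounds. Our problem is the following.

> Given a parity list $\Phi$, find the least number $N(\Phi)$ such that, for every finite set of MDPs over $\Sigma$, some tracker with at most $N(\Phi)$ states is faithful on all of them.

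Let $c\ge0$ be the largest number such that $\varphi_1,\dots,\varphi_c$ are all persistence objectives. The set $E_i$ of *ceilings* for $\varphi_i$ consists of the even colours in $I_i$ together with $h_i$. A persistence objective has two ceilings, and a recurrence objective has one. Let

$$X=\prod_{i>c+1}E_i,$$

ordered componentwise. An empty product has one element. The *width* of $X$ is the size of its largest antichain.

**Theorem 1.** *Every parity list satisfies*

$$\operatorname{width}(X)\ \le\ N(\Phi)\ \le\ (k+c+1)\prod_{i>c}|E_i|.$$

*If all $k$ objectives are persistence objectives, then $k\le N(\Phi)\le 2k+1$.*

Let $n=\sum_i|I_i|$. Grouping the elements of $X$ by the sum of the ranks of their coordinates partitions $X$ into at most $n$ antichains. Hence

$$|X|/n\le N(\Phi)\le(2k+1)\,n\,|X|.$$

The upper bounds in Theorem 1 follow from Theorem 2, and the lower bounds from Theorems 3 and 4.

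### 3.2 Outline of the Reduction

At random times, the tracker draws an objective $j$. If $j\le c$, it offers a prize in return for avoiding colour 1 in coordinate $j$ until the next draw. The next draw can be arbitrarily far away, so the agent can accept without risk only if it could keep this promise forever. The offer is withheld if the letter read at the moment of the draw has colour 1 in coordinate $j$. This is the spot check.

For $j>c$, the tracker stores a ceiling that the agent has promised not to exceed. After drawing $j$, it pays a prize if the ceiling is even and is reached before the next draw.

Tests of the second kind can fail by bad luck. Tests of the first kind never fail for an honest agent, which allows us to choose their weights last and as steep as we like.

### 3.3 From Parity Objectives to Prize Rates

**The Tracker.** The parameters are weights $f=(f_1,\dots,f_k)$ with $f_i>0$, a probability $\eta\in(0,1)$, a fine $K>0$, and a constant discount factor $\gamma$. *Prize $i$* is a reward of $kf_i/\eta$, and a *fine* is a reward of $-K$.

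A state is a pair $(e,z)$, where $e\in\prod_{i>c}E_i$ and $z$ is one of the $k+c+1$ modes

$$\mathsf{idle},\qquad \mathsf{offer}_i,\ \mathsf{test}_i\quad(i\le c),\qquad \mathsf{wait}_i\quad(i>c).$$

The initial state is arbitrary. On reading a letter $a$, the tracker performs four operations in order. The agent's option determines the first.

1. The agent may change one ceiling, for a fine. If $z=\mathsf{offer}_i$, the agent accepts or declines. Accepting pays prize $i$ and sets $z$ to $\mathsf{test}_i$. Declining sets $z$ to $\mathsf{idle}$.
2. The agent is fined if $a_i>e_i$ for some $i>c$, or if $z=\mathsf{test}_i$ and $a_i=1$.
3. If $z=\mathsf{wait}_i$, $e_i$ is even, and $a_i=e_i$, then prize $i$ is paid and $z$ becomes $\mathsf{idle}$.
4. With probability $\eta$, an index $j$ is *drawn* uniformly from $\{1,\dots,k\}$. If $j>c$, the mode becomes $\mathsf{wait}_j$. If $j\le c$, it becomes $\mathsf{offer}_j$ when $a_j=0$, and $\mathsf{idle}$ when $a_j=1$. Without a draw, the mode is kept.

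**Prize Rates.** Let $B$ be a BSCC of a positional strategy on the product. Let $\operatorname{sat}(B)\in\{0,1\}^k$ indicate the objectives that hold almost surely in $B$, and let $p^*(B)$ be the value of $p^*$ on $B$. Then $\operatorname{sat}(B)\le_{\rm lex}p^*(B)$.

Define $\rho_i(B)$ as $k/\eta$ times the long-run frequency of prize $i$ in $B$. Index $i$ is drawn with frequency $\eta/k$, and each draw leads to at most one prize. Thus $0\le\rho_i(B)\le1$.

We call $B$ *fine-free* if none of its transitions incurs a fine. Its gain is then $f\cdot\rho(B)$.

**Lemma 1.** *Let $B$ be a fine-free BSCC of a positional strategy $\sigma$. Then $\rho(B)\le\operatorname{sat}(B)$ componentwise, or the first non-zero coordinate of $p^*(B)-\rho(B)$ is positive and has index at most $c$.*

*Proof.* The ceilings are constant in $B$. Suppose $i>c$ and $\rho_i(B)>0$. Then the even colour $e_i$ occurs in coordinate $i$ and no larger colour does, so $\operatorname{sat}_i(B)=1$.

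Assume that the first alternative fails, and let $i$ be the least index with $\rho_i(B)>\operatorname{sat}_i(B)$. Then $i\le c$, $\operatorname{sat}_i(B)=0$, and $\rho_i(B)>0$. Letters with $a_i=1$ have some frequency $\nu>0$ in $B$. The draw is independent of the current letter, so offers for $i$ have frequency $(1-\nu)\eta/k$. Hence $\rho_i(B)<1$.

Since prize $i$ is paid in $B$ and $\eta<1$, some state of $B$ has mode $\mathsf{test}_i$. From this state, control $\mathcal M$ by following $\sigma$ and simulating the tracker *with all draws suppressed*. Every simulated step is a transition of $B$, and the mode remains $\mathsf{test}_i$.

As $B$ is fine-free, colour 1 never occurs in coordinate $i$. Nor does it occur in any coordinate $j<i$ with $\operatorname{sat}_j(B)=1$, because $\varphi_j$ is a persistence objective. The satisfaction vector $b$ of this strategy therefore has

$$b_j\ge\operatorname{sat}_j(B)\ge\rho_j(B)\quad(j<i),\qquad b_i=1>\rho_i(B).$$

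Since $p^*(B)\ge_{\rm lex}b$, the second alternative holds. ∎

**Lemma 2.** *There is a constant $H$, depending only on $\mathcal M$ and $\Phi$, such that from every product state $(s,q)$ some finite-memory strategy has gain at least*

$$f\cdot p^*(s)-\eta H\sum_{i>c}f_i.$$

*Proof.* Choose actions by a finite-memory strategy $\mu_s$ that attains $p^*(s)$ and ignores the tracker. Decline all offers until the chain induced by $\mu_s$ on $\mathcal M$ enters a BSCC $C$. Let $J$ be the set of indices of the objectives that hold almost surely in $C$.

Now set the ceilings, one per step. For $i>c$, let $e_i$ be the largest colour of coordinate $i$ in $C$ if $i\in J$, and let $e_i=h_i$ otherwise. From then on, accept exactly the offers for indices in $J$. Once the ceilings are set and a further draw has occurred, there are no more fines. Fines therefore do not affect the gain.

For $i\in J$ with $i\le c$, every later draw of $i$ yields a prize. For $i\in J$ with $i>c$, let $\tau$ be the number of steps from a draw of $i$ to the next occurrence of colour $e_i$ in coordinate $i$. The run of $\mathcal M$ is independent of the draws, so the prize is paid with probability

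$$\mathbb E[(1-\eta)^{\tau-1}]\ge1-\eta\,\mathbb E[\tau].$$

Let $H$ bound $\mathbb E[\tau]$ over the finitely many choices of $s$, $C$, $i$, and a state of $C$. Averaging over $C$ gives the claim. ∎

### 3.4 From Prize Rates to Discounted Reward

**Theorem 2.** *For every parity list and every finite set of MDPs, there are parameters $f,\eta,K,\gamma$ for which the tracker of Section 3.3 is faithful on all these MDPs.*

*Proof.* We choose the parameters one after another. Each only has to pass a threshold that depends on the earlier choices. For a finite set of MDPs we can take the strictest threshold each time, so it suffices to treat one MDP.

Consider the differences between the two sides of (1), and the vectors $p^*(s)-b$ with $b\in\{0,1\}^k$. Let $\Delta>0$ be a lower bound on the absolute values of their non-zero coordinates.

1. For $i=k,\dots,c+1$, choose $f_i\ge(1+\sum_{j>i}f_j)/\Delta$.
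2. Choose $\eta$ such that $\eta H\sum_{i>c}f_i\le1/2$.
3. The transition probabilities of the product are now fixed. Positional strategies have finitely many BSCCs $B$ in total, and $\rho(B)$ does not depend on the remaining parameters. Let $\Delta'\in(0,\Delta]$ bound from below the absolute values of the non-zero coordinates of all vectors $p^*(B)-\rho(B)$. For $i=c,\dots,1$, choose $f_i\ge(1+\sum_{j>i}f_j)/\Delta'$.
4. Choose $K$ so large that each of these BSCCs that is not fine-free has gain at most $-1$.

Let $v\in[-1,1]^k$ have its first non-zero coordinate at index $i$. The choice of weights ensures that $f\cdot v\ge1$ if $v_i\ge\Delta$, and also if $i\le c$ and $v_i\ge\Delta'$. With $u(s)=f\cdot p^*(s)\ge0$, we obtain two facts.

**(a)** A conserving action preserves $u$ in expectation. Every other action decreases it in expectation by at least 1.

**(b)** Every BSCC $B$ of a positional strategy has gain at most $u(B)$. Its gain is at most $u(B)-1$ unless $\operatorname{sat}(B)=p^*(B)$.

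Fact (a) follows from (1). For (b), the gain is at most $u(B)-1$ if $B$ is not fine-free, or if the second alternative of Lemma 1 holds. Otherwise the gain is at most $f\cdot\operatorname{sat}(B)$, and we use $\operatorname{sat}(B)\le_{\rm lex}p^*(B)$.

By (a), $u$ is a supermartingale under every strategy. Together with (b), this shows that the gain $g^\sigma$ of any positional strategy $\sigma$ satisfies $g^\sigma(s,q)\le u(s)$.

By Lemma 2, a gain of at least $u(s)-1/2$ is attainable from every $(s,q)$. There are finitely many positional strategies, and normalised returns converge to gains. Hence, for all $\gamma$ close enough to 1, every reward-optimal $\sigma$ satisfies

$$u(s)-\tfrac12\ \le\ g^\sigma(s,q)\ \le\ u(s)\qquad\text{for all }(s,q).\tag{2}$$

The gain at a state is the expected gain at its successor. So (a) and (2) imply that $\sigma$ uses only conserving actions, which makes $p^*$ a bounded martingale under $\sigma$. Likewise, (b) and (2) imply $\operatorname{sat}(B)=p^*(B)$ for every BSCC $B$ of $\sigma$. The satisfaction vector of $\sigma$ is therefore

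$$\sum_B\Pr(\text{reach }B)\operatorname{sat}(B)=\sum_B\Pr(\text{reach }B)\,p^*(B)=p^*(s_0).\qquad∎$$

The tracker reads only labels, and the product is a finite discounted decision process. It can be composed on the fly and given to a standard model-free learner.

### 3.5 From Colours to Automata

The colours may be produced by automata. Recall that a Büchi automaton is GFM if, on every finite MDP, resolving its nondeterminism on the fly attains the optimal probability of its language [6].

**Corollary 1.** *Suppose that the first $c$ of $k$ objectives are given by complete deterministic co-Büchi automata, and the others by complete GFM Büchi automata. For every MDP and suitable parameters, the product of these automata with a tracker of $k+c+1$ states is faithful.*

*Proof.* The product of the MDP and the automata is an MDP with $c$ persistence objectives followed by $k-c$ recurrence objectives. Theorem 2 applies with $|E_i|=1$ for all $i>c$.

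Fix a lexicographically optimal finite-memory strategy for the original objectives. On the induced Markov chain, each automaton can accept with the probability of its language, and they can all do so in parallel. The optimal acceptance vector in the product is thus lexicographically at least $p^*(s_0)$. Acceptance implies membership in the language, so any strategy that attains this vector is optimal for the original objectives. ∎

## 4 When Recurrence Comes First

Lemma 1 uses the fact that suppressing draws cannot harm a more important objective. This is false if that objective needs some event to recur. We now show that no other construction avoids the difficulty.

### 4.1 Four-State Environments

Assume $c<k$, and let $F\subseteq X$ be an antichain. For each $x\in F$, define a *waiting letter* $a^x$ and a *goal letter* $b^x$:

| coordinate | $a^x_i$ | $b^x_i$ |
|---|---|---|
| $i\le c$ | $0$ | $0$ |
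| $i=c+1$ | $1$ | $2$ |
| $i>c+1$ | $x_i-1$ if $x_i$ is even and positive, otherwise $x_i$ | $x_i$ |

All positive colours of waiting letters are odd. If $y\in F\setminus\{x\}$, then $y_i>x_i$ for some $i$. For this $i$, the ceiling $x_i$ is even and $a^y_i>x_i$.

Let $\theta=1/(2|F|)$ and $\beta=\theta/(1+\theta)$. The MDP $\mathcal M_x$ has the states $\mathsf{home}$ (initial), $\mathsf{away}$, $\mathsf{lost}$, and $\mathsf{free}$. Its actions are as follows.

| state | action | effect |
|---|---|---|
| $\mathsf{home}$ | work | emit $b^x$ with probability $\beta$, otherwise $a^x$; stay |
| $\mathsf{home}$ | quit | emit $a^x$; go to $\mathsf{lost}$ |
| $\mathsf{home}$ | gamble$_y$, $y\in F$ | with probability $1/2$, emit $b^y$ and go to $\mathsf{free}$; otherwise emit $a^x$ and go to $\mathsf{lost}$ |
| $\mathsf{home}$, $\mathsf{away}$ | detour$_y$, $y\in F\setminus\{x\}$ | emit $a^y$; go to $\mathsf{away}$ |
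| $\mathsf{away}$ | finish | emit $b^x$; go to $\mathsf{home}$ |
| $\mathsf{lost}$ | one action | emit $a^x$; stay |
| $\mathsf{free}$ | one action per letter | emit that letter; stay |

Let $J_x=\{1,\dots,c+1\}\cup\{i>c+1: x_i\text{ is even}\}$. Working forever almost surely satisfies exactly the objectives indexed by $J_x$.

This is lexicographically optimal. Indeed, a strategy that satisfies $\varphi_{c+1}$ almost surely can neither quit nor gamble with positive probability, so it must emit $b^x$ infinitely often. It then violates every $\varphi_i$ with $i\notin J_x$, because $x_i=h_i$ is odd for these indices.

A run that reaches $\mathsf{lost}$ violates $\varphi_{c+1}$. A run with infinitely many detours emits some $a^y$ with $y\ne x$ infinitely often. In a coordinate $i$ with $y_i>x_i$, its largest recurring colour exceeds $x_i$, comes from a waiting letter, and is odd. Both kinds of run thus violate an objective indexed by $J_x$.

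### 4.2 From Impatience to Shortcuts

**Theorem 3.** *Let $c<k$, let $F\subseteq X$ be an antichain, and consider any tracker with $m<|F|$ states. For some $x\in F$, its product with $\mathcal M_x$ has a reward-optimal strategy under which, with probability at least $1/2$, the run violates some objective that lexicographically optimal strategies satisfy almost surely.*

*Proof.* For each $x\in F$, form a reward-optimal strategy $\sigma_x$ by choosing maximisers in the optimality equation, choosing quit whenever it is a maximiser. Call a BSCC of $\sigma_x$ *working* if the action at all its states is work.

Suppose that some $\sigma_x$ has no working BSCC. Then its run almost surely reaches $\mathsf{lost}$, reaches $\mathsf{free}$, or takes infinitely many detours. Since $\mathsf{free}$ is reached with probability at most $1/2$, the theorem follows. We therefore assume that every $\sigma_x$ has a working BSCC $\{\mathsf{home}\}\times Z_x$, and derive a contradiction.

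*The cost of waiting.* For $q\in Z_x$, let $o_x(q)$ be the option that $\sigma_x$ picks when work emits $a^x$. Define a vector and a matrix over $Z_x$ by

$$r_x(q)=r(q,a^x,o_x(q)),\qquad P_x(q,q')=\gamma(q,a^x,o_x(q))\;\delta(q,a^x,o_x(q))(q').$$

These transitions stay in $Z_x$. We compare three returns from $q\in Z_x$:

- $V_x(q)$ is the optimal return from $(\mathsf{home},q)$.
- $U_x(q)$ is the return of $\sigma_x$ from there, given that the first letter is $b^x$.
- $L_x(q)$ is the return from reading $a^x$ forever with the options $o_x$.

They satisfy

$$V_x=(1-\beta)(r_x+P_xV_x)+\beta U_x,\qquad L_x=r_x+P_xL_x.$$

Put $G_x=V_x-L_x$, the loss from waiting forever, and $D_x=U_x-V_x$, the benefit of seeing the goal at once. Since $\beta/(1-\beta)=\theta$, the two equations give $(I-P_x)G_x=\theta D_x$. Thus

$$G_x=\theta R_xD_x,\qquad\text{where }R_x=\sum_{t\ge0}P_x^t.\tag{3}$$

Quitting from $(\mathsf{home},q)$ can earn $L_x(q)$, and quit is not a maximiser for $q\in Z_x$. Hence $G_x>0$ on $Z_x$.

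Start the tracker in $q$ and let it read $a^x$ repeatedly with the options $o_x$. Let $1-\lambda_x(q)$ be the expected product of the discount factors up to the first return to $q$, counted as 0 if there is no return. Then $\lambda_x(q)\in(0,1]$. The entry $R_x(q',q)$ is the expected discounted number of visits to $q$ from $q'$. Splitting at the first visit gives

$$0\le R_x(q',q)\le R_x(q,q)=1/\lambda_x(q).\tag{4}$$

*Shared states.* Let $x\ne y$ and $q\in Z_x\cap Z_y$.

In $\mathcal M_y$, take gamble$_x$ from $(\mathsf{home},q)$. If it emits $b^x$, the agent is in $\mathsf{free}$, where it can reproduce the letters and options of $\sigma_x$ by its own randomisation. This branch earns $U_x(q)$. The other branch can earn $L_y(q)$. So $\frac12(U_x(q)+L_y(q))\le V_y(q)$, that is,

$$U_x(q)-L_y(q)\le2G_y(q).\tag{5}$$

In $\mathcal M_x$, start from $(\mathsf{home},q)$ and repeat detour$_y$ with the options $o_y$ until the tracker first returns to $q$. Then take finish and continue with $\sigma_x$. This differs from reading $a^y$ forever only in that the continuation $L_y(q)$ is replaced by $U_x(q)$ at the first return. It therefore earns

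$$L_y(q)+(1-\lambda_y(q))\big(U_x(q)-L_y(q)\big)=U_x(q)-\lambda_y(q)\big(U_x(q)-L_y(q)\big).$$

This is at most $V_x(q)$. With (5), we obtain

$$D_x(q)\le2\lambda_y(q)G_y(q).\tag{6}$$

*Counting.* For every $q\in\bigcup_yZ_y$, select one $y(q)$ that minimises $\lambda_y(q)G_y(q)$ among the $y\in F$ with $q\in Z_y$. Since $m<|F|$, some $x\in F$ is never selected. For this $x$, applying (6) with $y=y(q)$ yields

$$D_x(q)\le2\lambda_x(q)G_x(q)\qquad\text{for all }q\in Z_x.$$

Substituting into (3) and using (4), we get

$$\max G_x\ \le\ 2\theta\sum_{q\in Z_x}G_x(q)\ \le\ \frac{m}{|F|}\max G_x.$$

As $\max G_x>0$ and $m<|F|$, this is a contradiction. ∎

The ranking enters through the gamble. Because $\varphi_{c+1}$ outranks all later objectives, no prospect of improving on them justifies a risk of reaching $\mathsf{lost}$. This gives (5), which puts the returns of different environments on a common scale.

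## 5 Why Priorities and Coins Are Both Needed

In this section, all $k$ objectives are persistence objectives. We identify a letter with the set of coordinates in which it has colour 1. The word $x^\omega$ then violates exactly the objectives in $x$.

For a given tracker, let $v_x(q)$ be the optimal return on $x^\omega$ from $q$. For disjoint non-empty sets of letters $F_0,F_1$, let $\operatorname{Alt}(F_0,F_1)$ be the two-state MDP in which the agent alternately emits a letter of its choice from $F_0$ and one from $F_1$, starting with $F_0$.

**Lemma 3.** *Let $F$ be a set of letters, and consider a tracker with fewer than $|F|$ states. There are disjoint non-empty $F_0,F_1\subseteq F$ such that the optimal return in $\operatorname{Alt}(F_0,F_1)$ is at least $\min_{x\in F}v_x(q_0)$.*

*Proof.* For $x\in F$, fix optimal positional options on $x^\omega$. Let $r_x$ and $P_x$ be their reward vector and discounted transition matrix over $Q$. Let $\mathbf 1_{q_0}$ be the unit row vector of $q_0$, and put $\pi_x=\mathbf 1_{q_0}\sum_{t\ge0}P_x^t$. Then

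$$\pi_xr_x=v_x(q_0),\qquad \pi_xP_x=\pi_x-\mathbf 1_{q_0}.$$

The vectors $\pi_x$ are non-negative, non-zero, and linearly dependent. Hence there are disjoint non-empty $F_0,F_1\subseteq F$ and coefficients $w_x>0$ with

$$\sum_{x\in F_0}w_x\pi_x=\sum_{x\in F_1}w_x\pi_x=:\pi.$$

For $j\in\{0,1\}$, let $Y_j(q)$ be the optimal return from $q$ in $\operatorname{Alt}(F_j,F_{1-j})$, and let $W_j=\sum_{x\in F_j}w_x$. For $x\in F_j$ we have $Y_j\ge r_x+P_xY_{1-j}$. Multiplying by $w_x\pi_x$ and summing gives

$$\pi Y_j\ \ge\ \sum_{x\in F_j}w_xv_x(q_0)+\pi Y_{1-j}-W_jY_{1-j}(q_0).$$

Adding the inequalities for $j=0$ and $j=1$ yields

$$W_0Y_1(q_0)+W_1Y_0(q_0)\ \ge\ (W_0+W_1)\min_{x\in F}v_x(q_0).$$

The claim follows, after exchanging $F_0$ and $F_1$ if necessary. ∎

The Bridges case study of [7] sets all weights to 1 and so maximises the expected number of satisfied objectives. The second part of the next theorem concerns this criterion.

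**Theorem 4.** *For a list of $k$ persistence objectives, there is a finite set of deterministic MDPs with the following properties.*

1. *A tracker that is faithful on all of them has at least $k$ states.*
2. *A tracker whose reward-optimal strategies maximise the expected number of satisfied objectives on all of them has at least $\binom{k}{\lfloor k/2\rfloor}$ states.*
3. *A coin-free tracker that is faithful on all of them has at least $\binom{k}{\lfloor k/2\rfloor}$ states.*

*Proof.* For all $x$, $F_0$, and $F_1$, include the MDP whose first action starts either $x^\omega$ or $\operatorname{Alt}(F_0,F_1)$. Suppose that a tracker has fewer than $|F|$ states. By Lemma 3, in one of these MDPs with $x\in F$ and $F_0,F_1\subseteq F$, some reward-optimal strategy chooses to alternate. Each of its runs emits two different members of $F$ infinitely often, and violates all objectives in their union.

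For part 1, let $F$ consist of the sets of size $k-1$. Alternating satisfies no objective, whereas $x^\omega$ satisfies one. For part 2, let $F$ consist of the sets of size $\lfloor k/2\rfloor$. Alternating violates more objectives than $x^\omega$ does.

For part 3, we adapt the familiar cycle-merging argument for Büchi automata. Keep $F$ as in part 2, and consider a coin-free tracker with $m<|F|$ states. On each $x^\omega$, optimal positional options lead it into a cycle. The cycles of two different $x,y\in F$ share a state $q$, and we may assume $v_x(q)\ge v_y(q)$. Let $t_x,t_y\le m$ be their lengths, and let $t<m$ be the time at which the run on $y^\omega$ first reaches $q$.

One traversal of the cycle of $x$ from $q$, followed by a return of $v$, earns $(1-\Gamma)v_x(q)+\Gamma v$. Here $\Gamma\in(0,1)$ is the product of the discount factors on the cycle. The analogous statement holds for $y$. Traversing the two cycles alternately forever thus earns a convex combination of $v_x(q)$ and $v_y(q)$, which is at least $v_y(q)$.

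So the word $y^t(x^{t_x}y^{t_y})^\omega$ admits at least the return of $y^\omega$, although it violates the strictly larger set $x\cup y$. The tracker is not faithful on the MDP that offers a choice between these two words. We include all such MDPs with $t,t_x,t_y<|F|$, of which there are finitely many. ∎

## 6 Conclusion

For parity lists, we have determined up to a polynomial factor how much memory a faithful reward needs, and the answer depends on the ranking. Persistence objectives at the head of the list can be enforced by spot checks with linearly many states. Below a single recurrence objective, the same objectives need exponentially many states, even with arbitrary rewards, discount factors, and randomisation. For persistence objectives, strict priorities are also exponentially cheaper than equal weights, although [7] implements both with the same state space.

These results concern the number of states. The parameters of Theorem 2 depend on the environment and may be extreme. We have run no experiments and make no claim about sample complexity. The lower bounds apply when one tracker serves a family of environments and the reward-optimal strategy is itself the controller. They do not cover reductions that build the controller in a separate step, as [8] does.
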